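# Complete Axiomatizations of Constructive Provability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simmons and Toninho introduced the modal logics **CPL** and **CPL\***, proved a list of Hilbert-style axioms sound for them, and left completeness open. We solve this problem for both logics, over all converse well-founded frames and over the transitive ones.

In a classical metatheory, three further axiom schemata (together with $4\Diamond$ for transitive **CPL**) give complete systems. Validity is determined by finite trees and is PSPACE-complete. It cannot be axiomatized by the substitution instances of finitely many propositions under modus ponens, necessitation and the Löb rule.

In intuitionistic set theory IZF, where we do not require equality of worlds to be decidable, the original list is already complete. Assuming that ZF is arithmetically sound, it generates exactly the propositions whose validity IZF proves. Finally, the validity of $4\Diamond$ in transitive **CPL**, also left open, is equivalent over IZF to excluded middle.

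---

Suppose that the upper stratum of a logic program contains two rules,

$$\Box Q\supset P\qquad\qquad \neg\Box Q\supset P,$$

where $\Box Q$ says that $Q$ is provable in the lower stratum. Once the lower stratum has been evaluated, one of the rules applies and we obtain $P$. We therefore expect

$$(\Box Q\supset P)\supset(\neg\Box Q\supset P)\supset P$$

to be a law of *constructive provability logic*, which Simmons and Toninho [2012] designed to account for stratified negation.

It is a law, but it does not follow from the axioms that they proved sound.[^1] Our argument for it also made a case distinction on whether $Q$ is provable. That is harmless for a finite program, but for an arbitrary accessibility relation it uses excluded middle in the metatheory.

Simmons and Toninho name Hilbert-style completeness as the main gap in their treatment. The example shows that the gap contains two questions. Which propositions *are* derivable at every world of every frame? Which can be *constructively shown* to be? This article answers both, for the original propositional language. We read "constructively" as "in IZF", with arbitrary sets of worlds.

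[^1]: Read every $\Diamond A$ as $\bot$, and take a birelational model with points $a\le b$ and $c$ whose only modal edge goes from $a$ to $c$. Let $Q$ hold nowhere and $P$ only at $b$. The systems of Section 1.2 are sound for this model, and the proposition fails at $a$.

### Outline

Section 1 recalls the logics and their known axioms. Section 2 answers the first question with a complete axiomatization (Theorem 6), determines the complexity of validity (Theorem 7), and rules out finite axiomatizations over the usual rules (Theorem 8). Section 3 answers the second question (Theorem 12) and settles the status of $4\Diamond$ (Theorem 13). Section 4 discusses related and future work.

## 1. Reflection over provability

### 1.1 Natural deduction

Propositions are given by

$$A ::= Q\mid\bot\mid A\supset A\mid\Diamond A\mid\Box A .$$

Implication associates to the right, $\neg A$ is $A\supset\bot$, and $\top$ is $\neg\bot$. A *modal* proposition $M$ has the form $\Box A$ or $\Diamond A$. A *purely modal* proposition $R$ is built from $\bot$ and modal propositions using $\supset$. We write $\vdash_i$ for derivability in intuitionistic propositional logic.

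A *frame* is a set $W$ of worlds with a converse well-founded relation $\prec$. This means that a property holds everywhere provided it holds at each world whose successors all have it. The transitive closure of $\prec$ is $\prec^+$, and its reflexive-transitive closure is $\prec^*$. A *context* $\Gamma$ is a finite list of hypotheses $A[w]$.

Each modal proposition has a *truth condition*:

$$T_\Gamma(\Box A,w)\iff\forall v.\ w\prec v\to\Gamma\vdash A[v],$$

$$T_\Gamma(\Diamond A,w)\iff\exists v.\ w\prec v\ \wedge\ \Gamma\vdash A[v].$$

With this notation, the rules of Simmons and Toninho [2012, Figures 1 and 3] are equivalent to the following.

$$\frac{A[w]\in\Gamma}{\Gamma\vdash A[w]}\,hyp\qquad
\frac{\Gamma,A[w]\vdash B[w]}{\Gamma\vdash A\supset B[w]}\,{\supset}I\qquad
\frac{\Gamma\vdash A\supset B[w]\quad\Gamma\vdash A[w]}{\Gamma\vdash B[w]}\,{\supset}E$$

$$\frac{\Gamma\vdash\bot[v]}{\Gamma\vdash C[w]}\,\bot E\qquad
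\frac{T_\Gamma(M,w)}{\Gamma\vdash M[w]}\,MI\qquad
\frac{\Gamma\vdash M[v]\quad T_\Gamma(M,v)\to\Gamma\vdash C[w]}{\Gamma\vdash C[w]}\,ME$$

In the *tethered* logic **CPL**, the rules $\bot E$ and $ME$ require $v=w$. In the *de-tethered* logic **CPL\***, they require $w\prec^*v$. Derivability is defined by recursion on the frame. Once it is known at all $v$ with $w\prec^+v$, derivability at $w$ is the least relation closed under the rules.

We use one structural fact, which we call *locality*: derivability at $v$ depends only on the worlds $u$ with $v\prec^*u$ and on the hypotheses at those worlds. For hypotheses, this is an instance of the constructively proved weakening principle [Simmons and Toninho 2012, Theorems 1 and 4]. In particular, new hypotheses at $w$ change neither $T_\Gamma(M,w)$ nor derivability strictly above $w$.

### 1.2 Validity and the known axioms

We consider four *settings* $L$: the logics **CPL** and **CPL\*** over all frames, and the same logics over transitive frames, written $\mathbf{CPL}_{tr}$ and $\mathbf{CPL}^*_{tr}$. We call the first two settings *non-transitive*. A proposition $A$ is *$L$-valid* if $\Gamma\vdash A[w]$ for every frame of the setting, every $\Gamma$ and every $w$.

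The Hilbert system $\mathsf H(L)$ has the rules of modus ponens and necessitation (from $A$ infer $\Box A$). Its axioms are the intuitionistic axioms for $\supset$ and $\bot$, and the following.

| Name | Axiom | Settings |
|---|---|---|
| $K\Box$ | $\Box(A\supset B)\supset\Box A\supset\Box B$ | all |
| $K\Diamond$ | $\Box(A\supset B)\supset\Diamond A\supset\Diamond B$ | all |
| $\Diamond\bot$ | $\neg\Diamond\bot$ | de-tethered |
| $4\Box$ | $\Box A\supset\Box\Box A$ | transitive |
| $GL$ | $\Box(\Box A\supset A)\supset\Box A$ | transitive |
| $4\Diamond$ | $\Diamond\Diamond A\supset\Diamond A$ | $\mathbf{CPL}^*_{tr}$ |

The next theorem is due to Simmons and Toninho [2012, Theorems 6 and 7]. We recall the argument because we need it to be available in IZF.

**Theorem 1 (Soundness of the known axioms).** *Every theorem of $\mathsf H(L)$ is $L$-valid. Validity is closed under the Löb rule: if $\Box A\supset A$ is $L$-valid, so is $A$. Both facts are provable in IZF.*

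*Proof.* The propositional part is standard, and necessitation follows from $MI$. For each modal axiom, apply ${\supset}I$ and then $ME$, so that the truth conditions of its antecedents may be assumed.

For $K\Box$ and $K\Diamond$, use ${\supset}E$ at the successors and conclude by $MI$. For $\Diamond\bot$, use the de-tethered $\bot E$. For $4\Box$, transitivity and $MI$ give $\Box A$ at each successor. For $GL$, induction on the frame gives $A$ at each successor. For $4\Diamond$, apply the de-tethered $ME$ to the successor that derives $\Diamond A$, and use transitivity.

The Löb rule follows by induction on the frame. ∎

### 1.3 A note on the metatheory

We reason in ordinary classical set theory, except when we say that an argument takes place in IZF or in a model of it. In IZF the definitions above are read literally, so neither $\prec$ nor equality of worlds is assumed decidable. The proofs in this article have not been machine-checked.

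## 2. A complete axiomatization

### 2.1 Reduction to propositional logic

Let $\sigma$ assign truth values to modal propositions. We write $A^\sigma$ for the result of replacing each outermost modal subformula of $A$ by $\top$ or $\bot$, according to $\sigma$.

Given a frame and a context $\Gamma$, let $\sigma_w$ make $M$ true exactly when $T_\Gamma(M,w)$ holds, and let $\Gamma_w=\{A: A[w]\in\Gamma\}$. A world is *consistent* if $\bot$ is not derivable there.

**Lemma 2 (Reduction).** *Let $\sigma=\sigma_w$.*

1. *If $\Gamma_w^\sigma\vdash_i A^\sigma$, then $\Gamma\vdash A[w]$. In particular, $w$ derives a purely modal $R$ if $R$ is true under $\sigma$, and derives $\neg R$ otherwise.*
2. *If $\Gamma\vdash A[w]$, then $\Gamma_w^\sigma\vdash_i A^\sigma$. In the de-tethered logic we assume here that every $v$ with $w\prec^+v$ is consistent.*

*Proof.* (1) If $M$ is true under $\sigma$, then $MI$ derives $M$. If it is false, then ${\supset}I$ and $ME$ derive $\neg M$, because the second premise of $ME$ is vacuous by locality. Hence every $B$ is derivably equivalent to $B^\sigma$ at $w$.

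(2) We use induction on derivations at $w$. By locality, $\sigma$ stays fixed when ${\supset}I$ extends the context. The propositional rules and $MI$ are immediate.

Consider $ME$ with $v=w$. If $M$ is true, apply the induction hypothesis to the second premise. If $M$ is false, then $M^\sigma=\bot$ and the first premise suffices.

If $w\prec^+v$, then $v$ is consistent, so $\bot E$ cannot apply. Moreover, $\Gamma\vdash M[v]$ implies $T_\Gamma(M,v)$ by (1), so in $ME$ we can use the second premise. ∎

### 2.2 The missing axioms

The system $\mathsf H^+(L)$ extends $\mathsf H(L)$ with $4\Diamond$ in both transitive settings, and with three schemata in all settings. Here $R,R_1,\dots,R_n$ are purely modal, $n\ge1$, and the other propositions are arbitrary.

$$(Dec)\qquad (R\supset C)\supset(\neg R\supset C)\supset C$$

$$(DM)\qquad \neg\Diamond R\supset\Box\neg R$$

$$\begin{aligned}(Split)\qquad &\Box(\neg R_1\supset\cdots\supset\neg R_n\supset\bot)\\
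&\supset\Box(R_1\supset C\supset D_1)\supset\cdots\supset\Box(R_n\supset C\supset D_n)\\
&\supset\neg\Diamond D_1\supset\cdots\supset\neg\Diamond D_n\supset\neg\Diamond C\end{aligned}$$

The restriction in $DM$ is necessary, since the unrestricted De Morgan law fails [Simmons and Toninho 2012, Theorem 8].

**Theorem 3 (Soundness).** *Every theorem of $\mathsf H^+(L)$ is $L$-valid.*

*Proof.* By Lemma 2(1), every world derives $R$ or $\neg R$, which gives $Dec$. The other new axioms are purely modal, so it suffices to show that they are true under each $\sigma_w$.

For $DM$, if no successor derives $R$, then every successor derives $\neg R$.

For $Split$, suppose that the boxed antecedents are true and that a successor $v$ derives $C$. Then $v$ derives some $R_j$. Otherwise it would derive every $\neg R_j$, hence $\bot$, and hence $R_1$ after all. So $v$ derives $D_j$, and $\Diamond D_j$ is true.

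For $4\Diamond$, suppose that a successor $v$ derives $\Diamond A$. If $T_\Gamma(\Diamond A,v)$ holds, transitivity gives $T_\Gamma(\Diamond A,w)$. If not, $v$ also derives $\neg\Diamond A$, and so it derives $A$. Again $T_\Gamma(\Diamond A,w)$ holds. ∎

### 2.3 Completeness

In this subsection, $\Pi\vdash_H A$ means that $A$ follows by modus ponens from $\Pi$ and the theorems of $\mathsf H^+(L)$. The deduction theorem holds, and $\Pi\vdash_H A$ implies $\Box\Pi\vdash_H\Box A$.

Fix a proposition $A_0$ of modal depth $d$. Let $\Sigma$ be its set of subformulas, and let $\Sigma_n$ consist of those of modal depth at most $n$. A *diagram of level $n$* assigns truth values to the modal members of $\Sigma_n$. Each diagram $\sigma$ has *candidates* and *steps*, defined as follows.

- In the non-transitive settings, the candidates of a diagram of level $n>0$ are the diagrams of level $n-1$, and all of them are steps. A diagram of level $0$ has none.
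- In the transitive settings, we use only diagrams of level $d$, and all of them are candidates. A step is a candidate $\tau\ne\sigma$ that keeps true every $\Box A$ true in $\sigma$ and keeps false every $\Diamond D$ false in $\sigma$.

A step lowers either the level or the total number of false boxes and true diamonds. So at most $|\Sigma|$ steps can be taken in succession.

Let $\ell_1,\dots,\ell_k$ list the modal propositions true in $\sigma$ and the negations of those false in $\sigma$. Put

$$\hat\sigma=\neg(\ell_1\supset\cdots\supset\ell_k\supset\bot).$$

This purely modal proposition follows from the $\ell_j$, and by $Dec$ it implies each of them. Replacement of equivalents and repeated use of $Dec$ give two facts.

- **(F1)** Under the assumption $\hat\sigma$, the propositions $A$ and $A^\sigma$ imply each other, whenever $A^\sigma$ is defined.
- **(F2)** If $\tau_1,\dots,\tau_n$ are all the diagrams of one level, then $\vdash_H(\hat\tau_1\supset C)\supset\cdots\supset(\hat\tau_n\supset C)\supset C$.

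We call $\sigma$ *consistent* if $\nvdash_H\neg\hat\sigma$. Given $\sigma$, put

$$X=\{A:\Box A\text{ is true in }\sigma\},\qquad Y=\{D:\Diamond D\text{ is false in }\sigma\},$$

and in the de-tethered settings add $\bot$ to $Y$. By recursion along steps, call $\sigma$ *good* if both of the following hold.

- **(G1)** For each $\Box B$ false in $\sigma$, there is a good step $\tau$ such that $X^\tau\nvdash_i E^\tau$ for all $E\in Y\cup\{B\}$.
- **(G2)** If $Y\ne\emptyset$, then for each $\Diamond C$ true in $\sigma$ there is a good step $\tau$ such that $X^\tau,C^\tau\nvdash_i D^\tau$ for all $D\in Y$.

**Lemma 4 (Consistent diagrams).** *Every consistent diagram is good.*

*Proof.* We use induction along steps. Let $\sigma$ be consistent, and put

$$\Pi=\{\Box A:A\in X\}\cup\{\neg\Diamond D:D\in Y\}.$$

Every member of $\Pi$ follows from $\hat\sigma$. By (F1), for each candidate $\tau$,

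$$X^\tau\vdash_iE^\tau\quad\text{implies}\quad\Pi\vdash_H\Box(\hat\tau\supset E).\tag{1}$$

In the transitive settings we also have

$$\Pi\vdash_H\Box F\quad\text{for every }F\in\Pi.\tag{2}$$

For $F=\Box A$ this is $4\Box$. For $F=\neg\Diamond D$, axiom $4\Diamond$ gives $\neg\Diamond\Diamond D$, and then $DM$ gives $\Box\neg\Diamond D$.

Call a candidate $\tau$ *excluded* if $\Pi\vdash_H\Box\neg\hat\tau$. Inconsistent candidates are excluded by necessitation. In the transitive settings, (2) excludes every candidate that is neither a step nor $\sigma$. By the induction hypothesis, every candidate other than $\sigma$ is therefore excluded or a good step.

*Suppose that (G1) fails for $\Box B$.* For each good step $\tau$, (1) gives $\Pi\vdash_H\Box(\hat\tau\supset E)$ for some $E\in Y\cup\{B\}$. If $E\in Y$, then $K\Diamond$ gives $\Pi\vdash_H\neg\Diamond\hat\tau$, so $\tau$ is excluded by $DM$. Hence $\Pi\vdash_H\Box(\hat\tau\supset B)$ for every candidate $\tau\ne\sigma$.

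In the non-transitive settings, (F2) yields $\Pi\vdash_H\Box B$. In the transitive settings, we also have $\vdash_H\hat\sigma\supset\Box B\supset B$, because $\Box B$ is false in $\sigma$. So (F2) yields $\Pi\vdash_H\Box(\Box B\supset B)$, and $GL$ yields $\Pi\vdash_H\Box B$. Either way, $\sigma$ is inconsistent.

*Suppose that (G2) fails for $\Diamond C$.* For each candidate $\tau\neq\sigma$ there is $D_\tau\in Y$ with

$$\Pi\vdash_H\Box(\hat\tau\supset C\supset D_\tau).$$

For good steps this follows from (1), and for excluded candidates any member of $Y$ will do. We apply $Split$ to the propositions $\hat\tau$, for all candidates $\tau$. Its first antecedent is a theorem, by (F2) with $\bot$ as conclusion.

In the non-transitive settings this gives $\Pi\vdash_H\neg\Diamond C$. In the transitive settings, the antecedent for $\tau=\sigma$ follows from $\Box\neg\Diamond C$, because $\Diamond C$ is true in $\sigma$. So we obtain

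$$\Pi\vdash_H\Box\neg\Diamond C\supset\neg\Diamond C.$$

By (2), $\Pi$ also proves this implication under a box. Then $GL$ gives $\Pi\vdash_H\Box\neg\Diamond C$, and hence $\Pi\vdash_H\neg\Diamond C$. Either way, $\sigma$ is inconsistent. ∎

A finite tree is regarded as a frame under its child relation, or under the transitive closure of that relation in the transitive settings.

**Lemma 5 (Realization).** *For every good diagram $\sigma$, there are a finite tree with root $w$ and a context with no hypotheses at $w$ such that $\sigma_w$ extends $\sigma$. In the de-tethered settings, all worlds of the tree are consistent.*

*Proof.* We use induction along steps. For each requirement in (G1) and (G2), take a separate copy of a realization of the step $\tau$ that meets it. Add the hypotheses $X$ at its root, together with $C$ in the case of (G2). Make these roots the children of a new root $w$. If $Y=\emptyset$, which happens only in the tethered settings, add one more child: a leaf with the hypothesis $\bot$.

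By locality, each old root still has its diagram $\tau$. By Lemma 2:

- every child derives all of $X$ and no member of $Y$;
- for each false $\Box B$, some child does not derive $B$;
- for each true $\Diamond C$, some child derives $C$.

In the transitive settings, the worlds above a child are also successors of $w$. Since the child's diagram is a step, these worlds derive all of $X$, and they derive no $D$ for which $\Diamond D$ is false in $\sigma$. Thus $\sigma_w$ extends $\sigma$.

In the de-tethered settings, the children are consistent because $\bot\in Y$. Then $w$ is consistent by Lemma 2(2). ∎

**Theorem 6 (Completeness).** *In each of the four settings $L$, the following are equivalent.*

1. *$A_0$ is a theorem of $\mathsf H^+(L)$.*
2. *$A_0$ is $L$-valid.*
3. *$A_0$ is derivable at the root of every finite tree, in every context.*
4. *$\vdash_iA_0^\sigma$ for every good diagram $\sigma$ of level $d$.*

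*Proof.* Theorem 3 gives (1)⇒(2), and (2)⇒(3) is trivial. Lemmas 5 and 2(2) give (3)⇒(4).

Assume (4), and let $\sigma$ have level $d$. If $\sigma$ is consistent, then Lemma 4 and (F1) give $\vdash_H\hat\sigma\supset A_0$. The same holds trivially if $\sigma$ is inconsistent. Now (F2) gives (1). ∎

**Theorem 7 (Complexity).** *In each of the four settings, validity is PSPACE-complete.*

*Proof.* Intuitionistic propositional derivability is in PSPACE, and it is PSPACE-hard already for implication alone [Statman 1979]. A proposition without modalities is valid exactly when it is an intuitionistic theorem, by Lemma 2. This gives hardness.

For the upper bound, test condition (4) of Theorem 6 by following the recursive definition of goodness. The recursion has depth at most $|\Sigma|+1$. Each call enumerates requirements and diagrams one at a time, and makes intuitionistic derivability tests of polynomial size. ∎

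### 2.4 Finite axiomatizations

The schemata of Section 2.2 have side conditions, and $Split$ has unbounded length. No finite list of ordinary axioms can replace them.

**Theorem 8 (No finite axiomatization).** *Let $L$ be any of the four settings and $k$ a natural number. Let $\mathcal A$ be a set of $L$-valid propositions, each containing at most $k$ distinct atoms. Then some instance of $DM$ cannot be derived from $\mathcal A$ by substitution, modus ponens, necessitation and the Löb rule.*

*Proof.* Let $n=2^k+1$, and take points $r,x_0,\dots,x_n,y_1,\dots,y_n$. Put $r\prec z$ for all $z\ne r$, and $x_i\prec y_j$ whenever $i\ne j$. This is a transitive frame, and $x_0$ is the only $x_i$ that sees every $y_j$.

Evaluate propositions classically at these points. Interpret $\Box$ along $\prec$, but interpret $\Diamond$ along $\prec$ *with the edge from $r$ to $x_0$ removed*. Let $\Lambda$ be the set of propositions true at every point under every valuation. It is closed under the four rules; for the Löb rule, use induction on the frame.

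Make $Q_j$ true only at $y_j$, and put

$$R=\neg(\Diamond Q_1\supset\cdots\supset\Diamond Q_n\supset\bot).$$

Among the successors of $r$, only $x_0$ satisfies $R$. So $\neg\Diamond R\supset\Box\neg R$ is false at $r$, and it is not in $\Lambda$.

It remains to show $\mathcal A\subseteq\Lambda$. Let $A\in\mathcal A$. By Theorem 6, $A$ is $\mathbf{CPL}^*_{tr}$-valid, since that setting has the largest Hilbert system. Fix a valuation, and let $S(z)$ be the set of subformulas of $A$ true at $z$. Two distinct leaves $y_i,y_j$ agree on the atoms of $A$, so $S(y_i)=S(y_j)$. It follows that $x_0$ and $x_i$ satisfy the same modal subformulas of $A$.

Define a context by

$$\Gamma_{x_0}=S(x_0)\cap S(x_i),\qquad \Gamma_z=S(z)\quad(z\ne x_0).$$

We show by induction on the frame that, in **CPL\***, each $z$ is consistent and the subformulas of $A$ derivable at $z$ are exactly those in $\Gamma_z$.

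First, $\sigma_z$ gives the modal subformulas of $A$ their truth values at $z$. For $z\ne r$ this is immediate from the induction hypothesis. For $z=r$ it follows from that hypothesis and the equations

$$\bigcap_{u\ne r}\Gamma_u=\bigcap_{u\ne r}S(u),\qquad\bigcup_{u\ne r}\Gamma_u=\bigcup_{u\ne r,x_0}S(u).$$

Now Lemma 2(2) and the classical soundness of $\vdash_i$ show that $z$ is consistent, and that each subformula derivable at $z$ is true at $z$. When $z=x_0$, the same argument shows that it is also true at $x_i$. This completes the induction.

Since $A$ is derivable at every $z$, we have $A\in\Gamma_z\subseteq S(z)$ for every $z$. Thus $A\in\Lambda$. ∎

## 3. The constructively provable axioms

Theorem 3 used case distinctions on provability. We now show that IZF proves no validities beyond the theorems of $\mathsf H(L)$. For each non-theorem we build a frame and a context inside a Heyting-valued model of IZF. Seen from outside, the edges and hypotheses grow through a partial order of *stages*.

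Fix $L$ and a proposition $A_0$ that is not a theorem of $\mathsf H(L)$. Let $d$, $\Sigma$ and $\Sigma_n$ be as before, and put $m=|\Sigma|$.

### 3.1 Theories

A *theory* is a set of propositions that contains the theorems of $\mathsf H(L)$ and is closed under modus ponens. It is *consistent* if it omits $\bot$. For a theory $x$, put

$$x+A=\{E:A\supset E\in x\},\qquad x/B=\{E:\Box(B\supset E)\in x\}.$$

Both are theories, and both are monotone in $x$. The theory $x/B$ contains $B$ and includes $x/\top=\{E:\Box E\in x\}$.

**Lemma 9 (Successor theories).**

1. *If $\Diamond B\in x$ and $E\in x/B$, then $\Diamond E\in x$. Hence, in the de-tethered settings, $x/B$ is consistent whenever $x$ is consistent and $\Diamond B\in x$.*
2. *In the transitive settings, $\Box E\in x$ implies $\Box E\in x/B$. Also, $E\notin x/B$ implies $E\notin (x/B)+\Box(B\supset E)$.*
3. *In $\mathbf{CPL}^*_{tr}$, let $x$ be consistent and $\Diamond B\in x$. Then $\Diamond E\in x/B$ implies $\Diamond E\in x$, and $\Diamond B\notin x/B$.*

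*Proof.* Part (1) follows from $K\Diamond$ and $\Diamond\bot$.

The first claim of (2) follows from $4\Box$. For the second, put $F=B\supset E$. If $\Box F\supset E\in x/B$, then $\Box(\Box F\supset F)\in x$. By $GL$ we get $\Box F\in x$, that is, $E\in x/B$.

The first claim of (3) follows from (1) and $4\Diamond$. For the second, suppose that $\Box(B\supset\Diamond B)\in x$. By $K\Diamond$ and $\Diamond\bot$, the proposition $(B\supset\Diamond B)\supset\Box\neg B\supset\neg B$ is a theorem. So $x$ contains $\Box(\Box\neg B\supset\neg B)$, hence $\Box\neg B$, and hence $\Diamond\bot$. This contradicts consistency. ∎

### 3.2 Stages

A *letter* is either a proposition $B$ with $\Diamond B\in\Sigma$ or a new symbol $*$. When $*$ is used as a proposition, it means $\top$. An *address* is a sequence $s$ of letters with $|s|\le N$, and its *children* are the addresses $sB$. The bound $N$ and a set $\Sigma(s)$ are chosen as follows.

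- In the non-transitive settings, $N=d$ and $\Sigma(s)=\Sigma_{d-|s|}$.
- In the transitive settings, $N=(m+1)(m(m+1)+1)$ and $\Sigma(s)=\Sigma$.

A *stage* is a function $t$ from a nonempty prefix-closed set of addresses to theories such that

$$t(s)/\top\subseteq t(sB)\qquad\text{whenever }sB\in\operatorname{dom}t.$$

For such labelled trees, $t\le t'$ means that $\operatorname{dom}t\subseteq\operatorname{dom}t'$ and $t(s)\subseteq t'(s)$ for all $s\in\operatorname{dom}t$.

For a consistent theory $x$, define the labelled tree $\mathrm{Tree}(s,x)$ as follows. Its root $s$ has label $x$. For each $\Diamond B\in x\cap\Sigma(s)$, there is a child $sB$ with label $x/B$. In the tethered settings we stop there. In the de-tethered settings we repeat the construction at each new node, and all labels are consistent by Lemma 9(1).

This tree is monotone in $x$. In the non-transitive settings its nodes have length at most $d$. In the transitive settings its height is at most $m$. For $\mathbf{CPL}^*_{tr}$, this is because the number of propositions $\Diamond E\in\Sigma$ in the label drops along every edge, by Lemma 9(3).

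Let $b(x)$ count the pairs $(B,E)$ such that $B$ is a letter, $E\in\Sigma$ and $\Box(B\supset E)\notin x$. Then $b(x)\le m(m+1)$, and enlarging $x$ does not increase $b(x)$. Call $(s,x)$ *admissible* if $s$ is an address, $x$ is consistent and, in the transitive settings,

$$|s|+(m+1)(b(x)+1)\le N.$$

All nodes of $\mathrm{Tree}(s,x)$ are then addresses. In the transitive settings they have length less than $N$.

An address $s\in\operatorname{dom}t$ is a *base* of $t$ if $(s,t(s))$ is admissible and the part of $t$ at and above $s$ is $\mathrm{Tree}(s,t(s))$. In the tethered settings, the *active* addresses of $t$ are its bases. In the de-tethered settings, they are the bases and all their extensions in $\operatorname{dom}t$. In either case, if $r$ is active, then $t(r)$ is consistent and the part of $t$ at and above $r$ is $\mathrm{Tree}(r,t(r))$.

**Lemma 10 (Extension).** *Let $r$ be active in $t$.*

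1. *Suppose that $rB\in\operatorname{dom}t$, or that $B=*$ and $|r|<N$. If $E\in\Sigma$ and $E\notin t(r)/B$, then some stage $t'\ge t$ has base $rB$ and $E\notin t'(rB)$.*
2. *If $A\supset E\in\Sigma\setminus t(r)$, then some stage $t'\ge t$ has base $r$, with $A\in t'(r)$ and $E\notin t'(r)$.*

*Proof.* (1) Put $y=t(r)/B$ in the non-transitive settings, and $y=(t(r)/B)+\Box(B\supset E)$ in the transitive ones. Then $E\notin y$, using Lemma 9(2) in the latter case. So $y$ is consistent.

To check admissibility in the transitive settings, take a base $s$ at or below $r$. We have $|rB|\le|s|+m+1$. By Lemma 9(2), boxed propositions are inherited along the path from $s$ to $r$ and by $y$. In addition, $y$ contains $\Box(B\supset E)$, which $t(r)$ omits. Thus $b(y)<b(t(r))\le b(t(s))$, and

$$|rB|+(m+1)(b(y)+1)\le|s|+(m+1)(b(t(s))+1)\le N.$$

The part of $t$ at and above $rB$ is empty, or a single node labelled $t(r)/B$, or $\mathrm{Tree}(rB,t(r)/B)$. Replace it by $\mathrm{Tree}(rB,y)$. The result $t'$ is a stage because $t(r)/\top\subseteq y$, and $t'\ge t$ by monotonicity.

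(2) If $r$ is not a base, then $r=r'B$ with $r'$ active and $t(r)=t(r')/B$. Applying (1) to $A\supset E$, we may therefore assume that $r$ is a base. The theory $y=t(r)+A$ omits $E$, and $(r,y)$ is admissible. Replace the part at and above $r$ by $\mathrm{Tree}(r,y)$. ∎

### 3.3 Completeness

The upward closed sets of stages form a complete Heyting algebra. The Heyting-valued universe over a complete Heyting algebra is a model of IZF [Grayson 1979]. We write $t\Vdash\varphi$ when $t$ belongs to the value of $\varphi$.

We use two standard properties of this model. Forcing obeys Kripke's clauses for the connectives and for quantifiers over sets of the ground universe, such as the sets of addresses and propositions. Also, any family of upward closed sets indexed by a ground set defines a predicate on that set in the model.

Let $U$ be the finite set of addresses. For $s\in U$ and $A\in\Sigma(s)$, take statements $e_s$ and $h_{s,A}$ such that

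$$t\Vdash e_s\iff s\in\operatorname{dom}t,\qquad t\Vdash h_{s,A}\iff s\in\operatorname{dom}t\text{ and }A\in t(s).$$

Inside the model, define a frame and a context as follows.

- Let $W=U\times\mathcal P(\{0\})$, and identify the address $s$ with $(s,\{0\})$.
- Let $u\prec v$ hold when $u$ and $v$ are addresses, $e_v$ holds, and $v$ is a child of $u$. In the transitive settings, replace "child" by "proper extension".
- Let $\Gamma$ list the finitely many hypotheses $A[(s,\{0\mid h_{s,A}\})]$, for $s\in U$ and $A\in\Sigma(s)$.

Lengths increase along $\prec$ and are bounded by $N$, so $\prec$ is converse well-founded. It is transitive when required. Moreover, $(s,\{0\mid h_{s,A}\})$ equals $s$ exactly when $h_{s,A}$ holds. Hence, for $s\in\operatorname{dom}t$,

$$t\Vdash (A[s]\in\Gamma)\iff A\in t(s)\cap\Sigma(s).\tag{3}$$

Call $v$ a *successor of $s$ at $t$* if $t\Vdash s\prec v$. Kripke's clauses give:

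- $t\Vdash T_\Gamma(\Diamond E,s)$ iff $t\Vdash(\Gamma\vdash E[v])$ for some successor $v$ of $s$ at $t$.
- $t\Vdash T_\Gamma(\Box E,s)$ iff $t'\Vdash(\Gamma\vdash E[v])$ for all $t'\ge t$ and all successors $v$ of $s$ at $t'$.

For each address $s$, we make the stages in which $s$ is active into an ordinary intuitionistic Kripke model. Put

$$t\models_sQ\iff Q\in t(s),\qquad t\models_sM\iff t\Vdash T_\Gamma(M,s).$$

The connectives $\bot$ and $\supset$ have their usual clauses, where implication quantifies only over later stages in which $s$ is active. The relation $\models_s$ is persistent.

**Lemma 11 (Truth and soundness at a stage).** *Let $s$ be active in $t$.*

1. *For $A\in\Sigma(s)$, we have $t\models_sA$ if and only if $A\in t(s)$.*
2. *For every proposition $A$, if $t\Vdash(\Gamma\vdash A[s])$, then $t\models_sA$.*

*Proof.* We prove both parts for all $t$, by downward induction on $|s|$. The induction hypothesis has the following consequence.

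**(†)** If $|v|>|s|$, $v$ is a base of $t'$, and $E\in\Sigma(v)\setminus t'(v)$, then $t'\nVdash(\Gamma\vdash E[v])$.

*Part (1).* We use an inner induction on $A$. Atoms are immediate, and the case of $\bot$ holds because $t(s)$ is consistent. For an implication, one direction uses modus ponens in later theories, and the other uses Lemma 10(2). In the two modal cases below, note that $E\in\Sigma(v)$ for every successor $v$ of $s$.

Suppose that $\Box E\in t(s)$. Let $t'\ge t$, and let $v$ be a successor of $s$ at $t'$. The definition of a stage gives $E\in t'(v)$, using $4\Box$ along the path in the transitive settings. By (3) and $hyp$, $t'\Vdash(\Gamma\vdash E[v])$. Hence $t\models_s\Box E$.

Suppose that $\Box E\in\Sigma(s)\setminus t(s)$. Then $E\notin t(s)/\top$, and $|s|<N$ in every setting. Lemma 10(1) gives $t'\ge t$ in which the successor $s*$ is a base whose theory omits $E$. By (†), $t\not\models_s\Box E$.

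Suppose that $\Diamond E\in t(s)\cap\Sigma(s)$. Then $sE$ is a successor at $t$ whose theory contains $E$. By (3) and $hyp$, $t\models_s\Diamond E$.

Conversely, suppose that $t\Vdash(\Gamma\vdash E[v])$ for a successor $v=rB$ of $s$ at $t$. Here $r=s$, except possibly in $\mathbf{CPL}^*_{tr}$. In all cases $r$ is active and $\Diamond B\in t(r)$. Since forcing persists, Lemma 10(1) and (†) imply $E\in t(r)/B$. Lemma 9(1) gives $\Diamond E\in t(r)$. If $r\ne s$, repeated use of Lemma 9(3) gives $\Diamond E\in t(s)$.

*Part (2).* For a finite list $\Delta$ of propositions, define a predicate $\Phi(\Delta,C)$ in the model by

$$t\Vdash\Phi(\Delta,C)\iff\text{for all }t'\ge t\text{ with }s\text{ active, }\ t'\models_s\Delta\text{ implies }t'\models_sC.$$

Inside the model, we prove by induction on derivations at $s$ that $\Gamma,\Delta[s]\vdash C[s]$ implies $\Phi(\Delta,C)$. By locality, neither the truth conditions nor the premises at higher worlds depend on $\Delta$. We must therefore check that any stage $t$ forcing the premises of a rule also forces its conclusion, with $\Phi$ in place of derivability at $s$.

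Let $t'\ge t$, with $s$ active in $t'$ and $t'\models_s\Delta$.

- For $hyp$, the hypothesis lies in $\Delta$ or, by (3), in $t'(s)\cap\Sigma(s)$. In the second case use part (1).
- The rules ${\supset}I$, ${\supset}E$ and $\bot E$ at $s$ are sound in every Kripke model.
- For $MI$, we have $t'\Vdash T_\Gamma(M,s)$, which means $t'\models_sM$.
- For $ME$ with $v=s$, the first premise gives $t'\Vdash T_\Gamma(M,s)$. The second then gives $t'\Vdash\Phi(\Delta,C)$, so $t'\models_sC$.
- In a de-tethered rule with $s\prec^+v$, the world $v$ is an address in $\operatorname{dom}t$ that properly extends $s$. So $v$ is active in $t'$, and part (2) holds for $v$ by the outer induction hypothesis. For $\bot E$ we get $t'\models_v\bot$, so no such $t'$ exists. For $ME$ we get $t'\Vdash T_\Gamma(M,v)$, and we conclude as in the previous case.

Taking $\Delta$ empty proves part (2). ∎

**Theorem 12 (Constructive completeness).** *Let $L$ be any of the four settings, with no decidability assumptions on frames.*

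1. *If $A_0$ is a theorem of $\mathsf H(L)$, then IZF proves that $A_0$ is $L$-valid.*
2. *Otherwise, there is a Heyting-valued model of IZF in which the statement "$A_0$ is $L$-valid" does not have the top value.*

*Consequently, if ZF is arithmetically sound, the theorems of $\mathsf H(L)$ are exactly the propositions whose $L$-validity IZF proves.*

*Proof.* Part (1) is Theorem 1.

For part (2), let $x$ be the set of theorems of $\mathsf H(L)$ and let $\varepsilon$ be the empty address. Since $A_0\notin x$, the theory $x$ is consistent. The pair $(\varepsilon,x)$ is admissible by the choice of $N$. So $t=\mathrm{Tree}(\varepsilon,x)$ is a stage with base $\varepsilon$, and Lemma 11 gives $t\nVdash(\Gamma\vdash A_0[\varepsilon])$.

Part (2) was proved in ZF. So if IZF proves the validity of $A_0$, then ZF proves that $A_0$ is a theorem of $\mathsf H(L)$. This gives the last assertion. ∎

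Theorems 1, 6 and 12 also show that the Löb rule is admissible in every $\mathsf H(L)$ and every $\mathsf H^+(L)$. Nothing was lost by omitting it from their definitions.

### 3.4 The axiom $4\Diamond$

Simmons and Toninho [2012, Section 5.1] left open whether $4\Diamond$ holds in **CPL** over transitive frames. By Theorem 3, it does. The next result shows that the classical reasoning in our proof cannot be avoided.

**Theorem 13 (Status of $4\Diamond$).** *Over IZF, the $\mathbf{CPL}_{tr}$-validity of $\Diamond\Diamond Q\supset\Diamond Q$ is equivalent to the law of excluded middle.*

*Proof.* With excluded middle, Theorem 3 applies.

For the converse, we work in IZF. Let $\varphi$ be any statement, and take three distinct worlds $\alpha,\beta,\gamma$. Put $\alpha\prec\beta$, and let each of $\alpha\prec\gamma$ and $\beta\prec\gamma$ hold exactly when $\varphi$ does. This is a transitive frame. Let $\Gamma=\Diamond Q[\beta],Q[\gamma]$.

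At a world $w$, read propositions as statements of IZF: atoms and $\bot$ are false, $\supset$ is implication, and $M$ is $T_\Gamma(M,w)$. By locality and induction on tethered derivations, if all hypotheses at $w$ hold under this reading, then so does everything derivable at $w$.

We have $\Gamma\vdash\Diamond\Diamond Q[\alpha]$, so the assumed validity gives $\Gamma\vdash\Diamond Q[\alpha]$. There are no hypotheses at $\alpha$, so $T_\Gamma(\Diamond Q,\alpha)$ holds.

If its witness is $\gamma$, then $\varphi$ holds. If its witness is $\beta$, then $\Gamma\vdash Q[\beta]$. In that case $\varphi$ would make the only hypothesis at $\beta$ hold, and so would make $Q$ hold, which is impossible. Thus $\varphi\vee\neg\varphi$. ∎

## 4. Conclusion

We have given complete Hilbert systems for **CPL** and **CPL\***, with and without transitivity. Classical validity is PSPACE-complete and has no finite axiomatization over the usual rules. The axioms found by Simmons and Toninho describe the part of it that IZF can prove for arbitrary frames, in the sense of Theorem 12.

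### 4.1 Related work

The logics, Theorem 1, the completeness problem and the question about $4\Diamond$ are due to Simmons and Toninho [2012]. We know of no earlier completeness theorem for these logics.

The closest later work concerns *provability models*, introduced by Mojtahedi [2022] in his study of the provability logic of Heyting arithmetic. These also read $\Box A$ as provability in every accessible theory. Mojtahedi and Sierra Miranda [2025], from whom we take the term "purely modal", prove completeness of **K**, **K4**, **S4**, **GL** and other classical logics for such models. In their setting the theories are classical and $\Diamond$ abbreviates $\neg\Box\neg$. Here $\Diamond A$ means provability in *some* accessible theory, and this is the source of $DM$, $Split$ and Theorem 8.

The systems $\mathsf H(\mathbf{CPL})$ and $\mathsf H(\mathbf{CPL}^*)$ are the usual axiom systems for **CK** [Bellin et al. 2001] and for the propositional logic of Wijesekera [1990], restricted to our connectives. See de Groot et al. [2024] for their birelational semantics. The successor theories $x/B$ are familiar from that literature. Section 3 has to realize them by reflection over derivability, on a well-founded frame and with a finite context.

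The idea of interpreting modal semantics in an intuitionistic metatheory is central to Simpson [1994], where ordinary Kripke semantics yields **IK**. Das et al. [2024] develop a Gödel–Löb logic in Simpson's style. Theorem 12 resembles a de Jongh theorem; Passmann [2020] proves the propositional de Jongh theorem for IZF.

Several of our techniques adapt standard ones. The use of $GL$ to bound the height of a countermodel comes from the completeness proof for classical provability logic [Boolos 1993]. The depth-first algorithm follows Ladner [1977]. Refuting finite axiomatizability by bounding the number of atoms is the strategy that Maksimova et al. [1979] used for Medvedev's logic.

### 4.2 Future work

The countermodels in Theorem 12 use worlds with undecidable equality, which lets a finite context acquire hypotheses from stage to stage. The theorem makes no claim about formalizations that build decidable equality into frames, and these may prove more validities. Theorem 13 does not have this limitation, since its frame has three distinct worlds. It would be interesting to determine the constructively provable axioms under decidable equality, and to extend both completeness theorems to disjunction and quantifiers.
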